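# The Exact Step Size Limit and Rate of Wirtinger Flow for Blind Demixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind demixing seeks $s$ pairs of length-$K$ vectors from $m$ sums of bilinear measurements. Dong and Shi analyzed Wirtinger flow for this problem with a step size of order $1/s$, and observed that its speed hardly changes with $K$. We ask for the largest step size that works, and whether the speed is really independent of the dimension. We answer both questions near the solution when $2sK/m\to c<1$ and $K\log K/m\to\tau<\infty$, for filters whose combined spectrum is flat. Up to a sharp threshold in $\tau$, the step size limit is exactly $1/(1+c)$. Up to a second sharp threshold, the slowest mode contracts by exactly $1-\eta(1-\sqrt c)^2$ per step of size $\eta$. Past these thresholds, narrow frequency bands take over, and a variational formula gives both quantities. The powers of the sources play no role.

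## I. Introduction

In blind demixing, a receiver observes a superposition of coded messages, each convolved with an unknown filter. Convex relaxation, introduced for one source in [2] and extended in [3], succeeds with a number of measurements linear in the degrees of freedom, up to coherence and logarithmic factors [4]. Regularized gradient descent is cheaper [5], and for one source the regularizer can be dropped [6], [7]. A recent single-source method needs order $\mu^2K\log K$ measurements, where $\mu$ is the incoherence parameter [8].

Dong and Shi [1] removed the regularizer for $s$ sources. With $m\gtrsim\mu^2s^2\kappa^4K\log^8m$, where $\kappa$ measures the power imbalance, they obtain the contraction factor $1-\eta/(16\kappa)$ for $\eta\asymp1/s$. Their main experiment uses only $m=50K$ measurements for $s=10$ sources, and shows a rate that barely depends on $K$. All these guarantees are sufficient conditions. They identify neither the step size limit nor the rate.

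Both quantities are determined by the extreme eigenvalues of the Hessian, whose filter block is a random block Toeplitz matrix. Such matrices are known to have Marchenko–Pastur edges when $K\le m^{2/3-\epsilon}$ [9], and the inequalities of [10], [11] reach $m\gg K\log^3K$. For the real analogue with $s=1$ and bounded $m/K$, the lower edge tends to zero [12] and the upper edge diverges [13]. The scale $m\asymp K\log K$ lies between these results.

We determine both edges at this scale, first for the filter block and then for the whole Hessian. The filter block has outliers for every $\tau>0$. The message block absorbs the weaker ones, so the rate stays exactly constant over a range of $\tau$ before it deteriorates.

Several ideas are borrowed. Frequency localization for random Toeplitz matrices is due to Sen and Virág [14]. Lemma 2 adapts the tilting method of Guionnet and Husson [15], with the eigenvector profiles of Ducatez, Guionnet and Husson [16]. Lemma 6 uses Lehner's Fock space argument [17]. The map $\psi_t$ below is that of spiked covariance models [18], and Lemma 1 is a stable manifold argument as in [19].

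*Notations.* Limits of random quantities, including $o(1)$ terms, are in probability, and "w.h.p." means with probability tending to one. The norm $\|\cdot\|$ is Euclidean or spectral. An integral with no indicated measure is an average over the unit circle.

## II. Problem Formulation

We use the noiseless model of [1],
$$y_j=\sum_{i=1}^s b_j^*h_i^\natural x_i^{\natural*}a_{ij},\qquad j\in\mathbb Z_m .$$
The $a_{ij}\sim\mathcal{CN}(0,I_K)$ are independent, and $b_j^*u=m^{-1/2}\sum_{l=0}^{K-1}u_le^{2\pi \mathrm i jl/m}$. The filters $h_i^\natural$ and messages $x_i^\natural$ are nonzero and independent of the design. Write $\check h_i,\check x_i$ for their unit normalizations, and set
$$W_i=\operatorname{diag}_j\big(m|b_j^*\check h_i|^2\big),\qquad \mu^2=\max_i\|W_i\|,\qquad D=\frac{K-1}{m}\sum_iW_i .$$
Note that $\operatorname{tr}W_i=m$. Throughout, $K\to\infty$ and
$$\frac{2sK}{m}\to c\in[0,1),\qquad \frac{K\log K}{m}\to\tau\in[0,\infty),\qquad m\le K^{1+o(1)},\qquad \mu\le K^{o(1)}. \tag{1}$$
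We put $\gamma=c/2$. The error after $t$ iterations is $\mathrm{err}_t=\sum_i\|h_i^tx_i^{t*}-h_i^\natural x_i^{\natural*}\|_F$.

## III. Main Results

### A. Linearized Wirtinger Flow

With residuals $r_j=\sum_ib_j^*h_ix_i^*a_{ij}-y_j$, the iteration of [1] updates all variables simultaneously by
$$h_i\leftarrow h_i-\frac{\eta}{\|x_i\|^2}\sum_jr_jb_ja_{ij}^*x_i,\qquad x_i\leftarrow x_i-\frac{\eta}{\|h_i\|^2}\sum_j\bar r_ja_{ij}b_j^*h_i. \tag{2}$$
Define
$$J(u,v)_j=\sum_i\big[(b_j^*u_i)(\check x_i^*a_{ij})+(b_j^*\check h_i)(v_i^\top a_{ij})\big].$$
Then $J^*J$ is the scaled Hessian at the solution. Unlike the block diagonal Hessian used in [1], it contains the couplings between sources. The scaling ambiguities give $s$ null vectors. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $J^*J$ on their orthogonal complement.

**Lemma 1.** *Fix $\eta>0$ and let $\rho=\max\{|1-\eta\lambda_{\min}|,|1-\eta\lambda_{\max}|\}$. The following holds almost surely.*

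1. *If $\rho<1$, then $\mathrm{err}_t\to0$ from every starting point near the solution. For Lebesgue-almost every starting point with $\mathrm{err}_t\to0$, we have $\limsup_t\mathrm{err}_t^{1/t}=\rho$.*
2. *If $\rho>1$, the starting points with $\mathrm{err}_t\to0$ form a Lebesgue-null set.*

*Proof.* See Appendix B. ∎

### B. Theoretical Results

**Definition 1** (Joint flatness). The filters are *jointly flat* if $\|D-\gamma I\|\to0$.

This holds whenever $\mu^2sK/m\to0$. It also holds at every load $c$ for power-complementary filters, such as Golay pairs.

Let $\phi(y)=y-\log(1+y)$, with $\phi=+\infty$ for $y\le-1$. Let $\phi_\gamma(y)=y-\gamma\log(1+y/\gamma)$, with $\phi_0(y)=y$. For a $k\times k$ matrix $A$ and $|z|=1$, put $\tilde A(z)=e(z)^*Ae(z)/k$, where $e(z)=(1,z,\dots,z^{k-1})^\top$. For $\ell>0$ with $|\ell-1|>\sqrt\gamma$, define
$$\Phi(A)=\operatorname{tr}\phi_\gamma(A)-k\int\phi\Big(\frac{\tilde A}{1-\ell}\Big),$$
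$$\mathcal I_k^\gamma(\ell)=\inf_{0\ne A\succeq0}\ \sup_{t\ge0}\Phi(tA),\qquad \mathcal I(\ell)=\liminf_{k\to\infty}\mathcal I_k^\gamma(\ell). \tag{3}$$
Set $\mathcal I(\ell)=0$ for $|\ell-1|\le\sqrt\gamma$. By Lemma 7 in Appendix A, the closure of $\{\mathcal I\le\tau\}$ is an interval $[\ell_-,\ell_+]\subset(0,\infty)$. Finally, let
$$\psi_t(\ell)=\ell+\frac{t\ell}{\ell-1},\qquad \psi_0(\ell)=\ell .$$

**Theorem 1.** *Assume (1) and joint flatness. Then*
$$\lambda_{\min}\to\lambda_-:=\psi_c\big(\min\{\ell_-,1-\sqrt c\}\big)>0,\qquad \lambda_{\max}\to\lambda_+:=\psi_c\big(\max\{\ell_+,2\}\big).$$
*Hence, w.h.p., a fixed step size $\eta<2/\lambda_+$ gives local convergence at rate $\max\{1-\eta\lambda_-,\eta\lambda_+-1\}+o(1)$, and a fixed step size $\eta>2/\lambda_+$ fails from almost every starting point. Moreover,*
$$\lambda_-=(1-\sqrt c)^2\iff\tau\le\tau_-:=\lim_{\ell\uparrow1-\sqrt c}\mathcal I(\ell),$$
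$$\lambda_+=2(1+c)\iff\tau\le\tau_+:=\lim_{\ell\downarrow2}\mathcal I(\ell).$$
*Both thresholds are finite, $\tau_+>0$, and $\tau_->0$ whenever $c>0$.*

The experiments of [1] draw the filters at random. Such filters need not be jointly flat when $\tau>0$, but the constant regime persists.

**Theorem 2.** *Let the $\check h_i$ be independent and uniform on the sphere. For each $c\in(0,1)$ there is $\tau_0(c)>0$ such that, under (1) with $\tau\le\tau_0(c)$,*
$$\lambda_{\min}\to(1-\sqrt c)^2,\qquad\lambda_{\max}\to2(1+c).$$
*Conversely, for any filters and any $\tau>0$, we have $\lambda_{\max}\ge1+\tau-o(1)$ and $\lambda_{\min}\le\pi^2/(2\tau)+o(1)$.*

Below both thresholds, the step size limit is asymptotically $m/(m+2sK)$, and the best rate over all step sizes is
$$\frac{(1+\sqrt c)^2}{3-2\sqrt c+3c}.$$
Within (1), the sample size assumed in [1] forces $c=\tau=0$ and joint flatness. There every $\eta<1$ is locally stable, and $\eta=2/3$ gives the rate $1/3$. Since $J$ does not depend on the norms of the sources, any slowdown caused by $\kappa$ along a convergent trajectory is transient.

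The main experiment of [1] has $2sK/m=0.4$ and $K\log K/m$ between about $0.08$ and $0.13$, so neither parameter is negligible there. We have not evaluated the thresholds numerically.

## IV. Spectral Analysis for Blind Demixing

For $g=(g_j)_{j\in\mathbb Z_n}$ with $g_j\in\mathbb C^s$, let $T_{n,k}[g]$ act on $\mathbb C^s$-valued polynomials $P$ of degree less than $k$ by
$$(T_{n,k}[g]P)_j=n^{-1/2}g_j^*P(z_j),\qquad z_j=e^{2\pi\mathrm ij/n}.$$
Polynomials carry the Euclidean norm of their coefficients. When $[g]$ is omitted, the $g_j$ are independent $\mathcal{CN}(0,I_s)$.

The filter block of $J$ is $T=T_{m,K}$, with $g_j=(a_{ij}^*\check x_i)_i$. Let $H$ be the $sK\times s$ isometry with columns $e_i\otimes\check h_i$. Splitting each $v_i$ along $\overline{\check x_i}$ and its orthogonal complement gives $J=[T,\ TH,\ Z]$. The matrix $Z$ is independent of $T$ and has independent circular Gaussian entries, with
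$$\mathbb EZZ^*=D,\qquad \mathbb EZ^*MZ=\bigoplus_i\tfrac1m\operatorname{tr}(W_iM)\,I_{K-1}. \tag{4}$$
After the null vectors $(H\alpha,-\alpha,0)$ are removed, $\lambda_{\min}$ and $\lambda_{\max}$ are the extreme eigenvalues of $X^*X$, where
$$X=[T',\ Z],\qquad T'=T(I+HH^*)^{1/2},\qquad Y:=T'T'^*=TT^*+THH^*T^*.$$

The proof has three stages.

- **One window.** We compute the probability that a short band of frequencies creates an outlier.
- **All windows.** The extreme singular values of $T$ are set by the most atypical band.
- **The whole Hessian.** Each outlier of $T^*T$ acts as a population spike $\ell$, and the directions $H$ act as a spike equal to $2$. Adding $Z$ moves $\psi_\gamma(\ell)$ to $\psi_c(\ell)$ if $|\ell-1|>\sqrt c$, and absorbs it otherwise.

We write $\nu_t$ for the Marchenko–Pastur law on $[(1-\sqrt t)^2,(1+\sqrt t)^2]$, with $\nu_0=\delta_1$, and $G_t(\omega)=\int(y-\omega)^{-1}d\nu_t(y)$. For a given $\ell$, we put $\varsigma=\operatorname{sgn}(1-\ell)$.

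### A. Characterizing the Filter Block on One Window

**Lemma 2.** *Fix $k$, and let $n\to\infty$ with $sk/n\to\gamma\in[0,1)$. Let $\ell>0$, $|\ell-1|>\sqrt\gamma$ and $\omega=\psi_\gamma(\ell)$. Let $\lambda_e$ be the smallest eigenvalue of $T_{n,k}^*T_{n,k}$ if $\ell<1$, and the largest if $\ell>1$. For every $\epsilon>0$,*
$$\limsup\frac kn\log\mathbb P\{\varsigma(\lambda_e-\omega)\le0\}\le-\mathcal I_k^\gamma(\ell)\le\liminf\frac kn\log\mathbb P\{\varsigma(\lambda_e-\omega)\le\epsilon\}.$$

*Proof.* See Appendix C. ∎

### B. Establishing the Edges of the Filter Block

The next lemma is deterministic. We use it both to cut $T$ into windows and to insert a window into $T$.

**Lemma 3.** *Let $n\le\min\{n_1,n_2\}$, $\Delta\ge3$ and $k_1/n_1+\Delta/n\le k_2/n_2\le1$. Let $g$ be a sequence on $\mathbb Z_{n_1}$. For each $a\in\mathbb Z_{n_1}$, let $g^a$ be any sequence on $\mathbb Z_{n_2}$ with $g_j^a=g_{a+j}$ for $0\le j<n$. Put $T^a=T_{n_2,k_2}[g^a]$ and $M=\max_a\|T^a\|$. Then all singular values of $T_{n_1,k_1}[g]$ lie in*
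$$\Big[\min_a\sigma_{\min}(T^a)-CM\Delta^{-3/2},\ \ M+CM\Delta^{-3/2}\Big],$$
*where $C$ is an absolute constant.*

**Lemma 4.** *The extreme eigenvalues of $T^*T$ converge to $\psi_\gamma(\ell_-)$ and $\psi_\gamma(\ell_+)$.*

*Proof.* Both lemmas are proved in Appendix D. ∎

### C. Establishing the Edges of the Hessian

To treat both theorems together, we assume only the following weakening of joint flatness.

**(F)** $\|D\|=O(1)$. For each $\epsilon>0$ there is $\delta>0$ such that, for large $K$, we have $|D_{jj}-\gamma|\le\epsilon$ for all but $mK^{-\delta}$ indices $j$.

**Lemma 5.** *For every continuous $f$:*

1. $\|H^*f(T^*T)H-(\int f\,d\nu_\gamma)I_s\|\to0$;
2. $\max_i\big|\frac1m\operatorname{tr}W_if(TT^*)-(1-\gamma)f(0)-\gamma\int f\,d\nu_\gamma\big|\to0$;
3. $\|(D-\gamma I)f(TT^*)TH\|\to0$.

*Proof.* See Appendix E. ∎

For $\ell>0$ with $|\ell-1|>\sqrt c$, put $\lambda=\psi_c(\ell)$, $G=G_c(\lambda)$ and $E=I+GD$. Call $\ell$ *regular* if $\ell\notin[\ell_-,\max\{\ell_+,2\}]$ and, for some $\delta>0$, w.h.p.
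$$E\succeq\delta I,\qquad\varsigma(T^*E^{-1}T-\lambda I)\succeq\delta I. \tag{5}$$

**Lemma 6.** *Let $\ell>0$ and $|\ell-1|>\sqrt c$.*

1. *If $\ell$ is regular, then $\varsigma(X^*X-\psi_c(\ell)I)\succeq-o(1)I$.*
2. *$X^*X$ has an eigenvalue $(1-\sqrt c)^2+o(1)$.*
3. *Suppose that a unit vector $y$, independent of $Z$, satisfies $\|Yy-\psi_\gamma(\ell)y\|+\|Dy-\gamma y\|\to0$. Then $X^*X$ has an eigenvalue $\psi_c(\ell)+o(1)$.*

*Proof.* See Appendix F. ∎

*Proof of Theorem 1.* Joint flatness and identity (7) of Appendix A give $\lambda E=\psi_\gamma(\ell)I+o(1)$. By Lemma 4, every positive $\ell<\min\{\ell_-,1-\sqrt c\}$ and every $\ell>\max\{\ell_+,2\}$ is regular. Lemma 6(1) yields $\lambda_{\min}\ge\lambda_--o(1)$ and $\lambda_{\max}\le\lambda_++o(1)$. It remains to produce eigenvalues at $\lambda_\pm$.

- If $\ell_-\ge1-\sqrt c$, use Lemma 6(2).
- Suppose that $\ell=\ell_-<1-\sqrt c$ or $\ell=\ell_+\ge2$. Let $u,y$ be the corresponding extreme right and left singular vectors of $T$. Lemma 5(1), applied to a bump at $\psi_\gamma(\ell)\notin\operatorname{supp}\nu_\gamma$, gives $H^*u\to0$. Hence $Yy=\psi_\gamma(\ell)y+o(1)$, and Lemma 6(3) applies.
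- If $\ell_+<2$, let $\omega=\psi_\gamma(2)$, $N_0=(\omega-TT^*)^{-1}$ and $y=N_0THe_1$. By Lemma 5 and (6), $H^*T^*N_0TH=I+o(1)$, the norm $\|y\|$ is bounded below, and $(D-\gamma I)y\to0$. Also $(\omega-Y)y=TH(I-H^*T^*N_0TH)e_1\to0$. Lemma 6(3) applies to $y/\|y\|$ with $\ell=2$.

The claims about the iteration follow from Lemma 1. Those about $\tau_\pm$ follow from Lemma 7, because $\psi_c$ is strictly increasing on $(0,1-\sqrt c\,]$ and on $[1+\sqrt c,\infty)$. ∎

*Proof of Theorem 2.* For each $j$, the variables $(W_i)_{jj}$ are independent and uniformly subexponential, with mean one. Bernstein's inequality gives
$$\mathbb P\{|D_{jj}-\mathbb ED_{jj}|>t\}\le2\exp\big(-m\min\{t,t^2\}/(CK)\big).$$
Thus (F) holds w.h.p., and $\|D-\gamma I\|\le C\sqrt\tau+o(1)$ for $\tau\le1$.

As $\tau\to0$, we have $\ell_\pm\to1\pm\sqrt\gamma$. Since $\sqrt\gamma<\sqrt c<1$, the points $\psi_\gamma(1-\sqrt c)$ and $\psi_\gamma(2)$ lie strictly outside $\operatorname{supp}\nu_\gamma$. By (6), $G$ is bounded for $\ell$ near $1-\sqrt c$ and near $2$. So for small $\tau$, all $\ell$ just below $1-\sqrt c$ or just above $2$ are regular. Lemma 6(1), together with the first and third cases above, proves the limits.

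For the converse, $\lambda_{\max}\ge\|T\|^2$ and $\lambda_{\min}\le2\sigma_{\min}(T)^2$. Lemma 7 gives $\ell_+\ge1+\tau$ and $\ell_-\le\pi^2/(4\tau)$. Now apply Lemma 4. ∎

## V. Conclusion

We found the exact step size limit and local rate of Wirtinger flow at every load $c<1$, down to the scale $m\asymp K\log K$. Both depend only on the load until a sharp threshold is crossed. The convergence statements are local and noiseless, and we do not show that spectral initialization reaches the basin of attraction at these sample sizes. For random filters we determined the order of the thresholds, but not their constants.

## Appendix A: Technical Lemmas

Outside $\operatorname{supp}\nu_t$, the transform $G=G_t(\omega)$ satisfies $1/G=-\omega+1/(1+tG)$. For $|\ell-1|>\sqrt t$, this gives
$$G_t(\psi_t(\ell))=\frac1{1-\ell-t},\qquad\int\frac{y\,d\nu_t(y)}{\psi_t(\ell)-y}=\frac1{\ell-1}. \tag{6}$$
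With $\lambda=\psi_c(\ell)$, $G=G_c(\lambda)$ and $c=2\gamma$, it follows that
$$\lambda(1+\gamma G)=\psi_\gamma(\ell),\qquad\lambda+1/G=\lambda/\ell. \tag{7}$$
For real $\omega\notin\operatorname{supp}\nu_\gamma$ and $G=G_\gamma(\omega)$, differentiation and comparison at infinity give
$$\gamma\int\log|y-\omega|\,d\nu_\gamma(y)=\log(1+\gamma G)-\gamma\omega G-\gamma\log(e|G|). \tag{8}$$

**Lemma 7.** *Let $\ell>0$ and $|\ell-1|>\sqrt\gamma$.*

1. *If $r\ge\theta\ge1$, $\gamma'\le\theta\gamma$, $\ell'>0$ and $1-\ell'=r(1-\ell)$, then $\mathcal I_k^{\gamma'}(\ell')\ge(r/\theta)\,\mathcal I_k^\gamma(\ell)$.*
2. *$\inf_k\mathcal I_k^\gamma(\ell)$ is positive, and tends to infinity as $\ell\to0$ or $\ell\to\infty$.*
3. *$\mathcal I_k^\gamma(\ell)\le\ell-1$ for $\ell>1$, and $\mathcal I_k^\gamma(\ell)\le\pi^2/(4\ell)$ for $\ell<1$.*

*In particular, $\mathcal I$ is finite and increases strictly with $|\ell-1|$ on each side of $[1-\sqrt\gamma,1+\sqrt\gamma]$.*

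*Proof.* Write $\beta=1-\ell$.

(1) Since $\phi_\gamma'(y)=y/(\gamma+y)$, convexity gives $\phi_{\gamma'}(ry)\ge(r/\theta)\phi_\gamma(y)$. Substitute $rA$ in (3) and use $\phi\ge0$.

(2) Jensen's inequality gives $\operatorname{tr}\phi_\gamma(A)\ge k\int\phi_\gamma(\tilde A)$. Hence $\Phi(A)\ge k\int\vartheta(\tilde A)$, where $\vartheta(y)=\phi_\gamma(y)-\phi(y/\beta)$. This function vanishes at $0$ and increases strictly on $[0,y_*]$, where $y_*=(\beta^2-\gamma)/\ell$.

Scale $A$ so that $\max\tilde A=y_*$. By Bernstein's inequality for trigonometric polynomials, $\tilde A\ge y_*/2$ on an arc of length $1/k$. So $\mathcal I_k^\gamma(\ell)\ge\vartheta(y_*/2)/(2\pi)$. As $\ell\to0$ or $\infty$, we have $y_*\to\infty$, and $\vartheta$ tends pointwise to $\phi_\gamma-\phi$ or $\phi_\gamma$, respectively. Both limits are unbounded above.

(3) Take $A=e(1)e(1)^*/k$. Then $\operatorname{tr}A=\tilde A(1)=1$ and $\tilde A(e^{\mathrm i\theta})\le\pi^2/(k\theta)^2$ for $|\theta|\le\pi$. If $\ell>1$, only $t\le\ell-1$ gives a finite value, and $\Phi(tA)\le t$. If $\ell<1$, then
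$$\Phi(\beta tA)\le-\ell t+k\int\log(1+t\tilde A)\le-\ell t+\pi\sqrt t\le\frac{\pi^2}{4\ell}.\qquad∎$$

We next quote three facts about Gaussian matrices. Let $\mathcal X=A_0+\sum_\alpha\xi_\alpha A_\alpha$ be Hermitian of size $d$, with independent real standard Gaussians $\xi_\alpha$. Replacing them by free semicircular elements defines $\mathcal X_{\rm free}$. Let $\mathbb E_{\rm free}$ be the partial trace over the free variables. Put $\sigma^2=\|\sum_\alpha A_\alpha^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $\mathcal X$.

**Lemma 8** ([10], [11], [17]). *Let $\mathcal G(\zeta)=\mathbb E_{\rm free}(\zeta-\mathcal X_{\rm free})^{-1}$.*

1. *$\|\mathbb E(\zeta-\mathcal X)^{-1}-\mathcal G(\zeta)\|\le v^2\sigma^2|\operatorname{Im}\zeta|^{-5}$.*
2. *With probability at least $1-e^{-t^2}$, the spectra of $\mathcal X$ and $\mathcal X_{\rm free}$ are within Hausdorff distance $C(\sqrt{v\sigma}\log^{3/4}d+vt)$.*
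3. *If $\zeta$ is nonreal or $|\zeta|>\|\mathcal X_{\rm free}\|$, then $\mathcal G^{-1}=\zeta-A_0-\sum_\alpha A_\alpha\mathcal GA_\alpha$.*

The matrix $T=T_{n,k}$ is circular Gaussian, with $\mathbb ET^*T=I$, $\mathbb ETT^*=(sk/n)I$ and $v^2=O(k/n)$. For its Hermitian dilation, the equation in part 3 reduces to the scalar Marchenko–Pastur equation. So if $k/n\to0$ and $sk/n\to\gamma$, then for continuous $f$ vanishing at infinity,
$$\mathbb Ef(T^*T)=\Big(\int f\,d\nu_\gamma\Big)I+o(1),\qquad\mathbb Ef(TT^*)=\Big((1-\gamma)f(0)+\gamma\int f\,d\nu_\gamma\Big)I+o(1) \tag{9}$$
in spectral norm. Also $\|T_{n,k}[g]\|_F=\sqrt{k/n}\,\|g\|$, so each singular value is $\sqrt{k/n}$-Lipschitz in $g$.

## Appendix B: Proof of Lemma 1

Perturb the solution by $\delta h_i=u_i/\|x_i^\natural\|$ and $\delta x_i=\bar v_i/\|h_i^\natural\|$. To first order, the residual is $J(u,v)$, and (2) acts as $I-\eta J^*J$.

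The map (2) commutes with the rescalings $(h_i,x_i)\mapsto(h_i/\bar\alpha_i,\alpha_ix_i)$. It therefore induces a smooth map on tuples of rank-one matrices near the solution. In suitable coordinates $w$ centered there, its differential is self-adjoint with norm $\rho$. For $\rho<1$, this gives local convergence and the upper bound on the rate.

Let $V_+$ be spanned by the eigenvectors whose eigenvalues have modulus $\rho$, and let $V_-$ be its orthogonal complement. Fix $\theta<\rho$ larger than the modulus of every other eigenvalue. In a small ball, the inequality $\|(w-w')_+\|\ge\|(w-w')_-\|$ is preserved by the map, and its left side is multiplied by at least $\theta$. Hence the set of points whose orbits stay in the ball and are $o(\theta^t)$ meets each translate of $V_+$ at most once. It is null by Fubini's theorem.

The quantity $\det(I-\eta J^*J)$ is a real polynomial in the design and equals $1$ at the zero design, so it is almost surely nonzero. Then (2) is a real rational map whose Jacobian determinant is not identically zero. Preimages of null sets under its iterates are therefore null. Thus the starting points with $\mathrm{err}_t\to0$ and $\mathrm{err}_t=o(\theta^t)$ form a null set. Take $\theta>1$ if $\rho>1$, and let $\theta\uparrow\rho$ if $\rho<1$. ∎

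## Appendix C: Proof of Lemma 2

In this appendix, $T=T_{n,k}$ and $G=G_\gamma(\omega)$, which has sign $\varsigma$. Identify a polynomial $P$ with its $s\times k$ coefficient matrix, and put $Q(P)=kP^*P$. Then $\widetilde{Q(P)}(z)=\|P(z)\|^2$.

**1) A typical event.** For every $R>0$, there are events $\Omega_n$ with $\mathbb P(\Omega_n^c)\le e^{-Rn}$ for large $n$, on which $\|T\|\le C_{R,k}$ and, uniformly,
$$\frac kn\operatorname{tr}\big[(I_s\otimes M)f(T^*T)\big]\to\gamma\operatorname{tr}M\int f\,d\nu_\gamma \tag{10}$$
for each $k\times k$ matrix $M$ and each continuous $f$.

The norm bound follows from a net argument and Gaussian concentration. For smooth compactly supported $f$, the left side of (10) is $O(1/n)$-Lipschitz in $g$, and its mean is given by (9). Its deviations therefore have probability $e^{-\Omega(n^2)}$. A diagonal argument over a countable dense family of $f$ proves the claim.

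**2) An annealed integral.** Let $\omega'$ be real and on the same side of $\operatorname{supp}\nu_\gamma$ as $\omega$. Let $Q\succeq0$ satisfy $1+\varsigma\tilde Q>0$, with $Q\succ0$ if $\gamma>0$. Define
$$\mathcal Z_{\omega'}(Q)=\Big(\frac n\pi\Big)^{sk}\int_{\|Q(P)-Q\|<\delta}e^{-\varsigma n(\|TP\|^2-\omega'\|P\|^2)}\,dP .$$
Below, error terms are understood as $n\to\infty$ and then $\delta\to0$. We have
$$\mathbb Ee^{-\varsigma n\|TP\|^2}=\prod_j\big(1+\varsigma\|P(z_j)\|^2\big)^{-1}.$$

If $\gamma>0$, the volume of the domain times $(n/\pi)^{sk}$ is $\det(eQ/\gamma)^se^{o(n)}$. For $Q=\gamma I$, this is the law of large numbers under the density $(n/\pi)^{sk}e^{-n\|P\|^2}$. The general case follows from the substitution $P\mapsto P(Q/\gamma)^{1/2}$. Hence
$$\frac kn\log\mathbb E\mathcal Z_{\omega'}(Q)=-F_{\omega'}(Q)+o(1), \tag{11}$$
where
$$F_{\omega'}(Q)=k\int\log(1+\varsigma\tilde Q)-\varsigma\omega'\operatorname{tr}Q-\gamma\log\det(eQ/\gamma).$$
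If $\gamma=0$, the last term is absent, since balls of fixed radius have normalized volume $e^{o(n)}$. In that case (11) holds as an upper bound for all $Q$, and as an equality when $\operatorname{rank}Q\le1$.

Put $Q_{\omega'}=\gamma|G_\gamma(\omega')|I$. By (8) and (6),
$$F_{\omega'}(Q_{\omega'})=k\gamma\int\log|y-\omega'|\,d\nu_\gamma(y),\qquad F_\omega(Q_\omega+|G|A)-F_\omega(Q_\omega)=\Phi(A). \tag{12}$$

**3) The upper bound.** Fix $A\succeq0$ with trace $k$. Choose $t$ with $1+t\tilde A/(1-\ell)>0$ and $\Phi(tA)\ge\mathcal I_k^\gamma(\ell)-\epsilon$. Put $Q=Q_\omega+t|G|A$.

Suppose that $\Omega_n$ holds, that $\varsigma(\lambda_e-\omega)\le0$, and that a unit eigenvector $u$ for $\lambda_e$ has $Q(u)$ in a small neighborhood of $A$. Define by functional calculus
$$M=\max\{\varsigma(T^*T-\omega),\ \operatorname{dist}(\omega,\operatorname{supp}\nu_\gamma)\}.$$
For $P=\sqrt{t|G|}\,u+P'$ with $\operatorname{Re}\langle u,P'\rangle\ge0$, we have
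$$\varsigma(\|TP\|^2-\omega\|P\|^2)\le\langle P',MP'\rangle .$$
If $P'\sim\mathcal{CN}(0,(nM)^{-1})$, then by (10), $Q(P)$ has mean $Q_\omega+t|G|Q(u)+o(1)$, and its entries have variance $O(1/n)$. Therefore
$$\mathcal Z_\omega(Q)\ge\tfrac14\det M^{-1}=\exp\big(-\tfrac nkF_\omega(Q_\omega)+o(n)\big).$$
By Markov's inequality, (11) and (12), the event under consideration has probability at most $\exp(-\frac nk(\mathcal I_k^\gamma(\ell)-2\epsilon))$. Finitely many neighborhoods cover the compact set of matrices $A$. Taking $R$ large and $\epsilon$ small proves the upper bound.

**4) The lower bound.** Choose $A$ with $\sup_t\Phi(tA)\le\mathcal I_k^\gamma(\ell)+\epsilon'$. If $\gamma=0$, then $\Phi$ depends only on $\tilde A$, so the Fejér–Riesz theorem lets us take $A$ of rank one. Consider the path that runs from $0$ to $Q_\omega$ through multiples of $I$, and then follows $Q_\omega+t|G|A$ for $0\le t\le t_1$.

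For $Q=Q(P)$ on this path, let $\Lambda_Q$ be the average of $e^{-\varsigma n\|TUP\|^2}$ over Haar unitaries $U\in U(s)$. Let $\mathbb P_Q$ have density $\Lambda_Q/\mathbb E\Lambda_Q$. Under $\mathbb P_Q$, the singular values of $T$ have the same law as for independent
$$g_j\sim\mathcal{CN}\big(0,(I+\varsigma P(z_j)P(z_j)^*)^{-1}\big).$$
So $\sqrt{\lambda_e}$ concentrates around its mean, uniformly along the path, and this mean is continuous in $Q$.

We may assume that $\epsilon<\operatorname{dist}(\omega,\operatorname{supp}\nu_\gamma)$. At $Q=0$, part 3 and Lemma 7(2) show that $\varsigma(\lambda_e-\omega)>\epsilon$ w.h.p. At the other end of the path, the Gaussian law above gives
$$\frac{\|TP\|^2}{\|P\|^2}\to\frac{\int\tilde Q/(1+\varsigma\tilde Q)}{\int\tilde Q}.$$
For $\varsigma=1$, this ratio tends to $0$ as $t_1\to\infty$. For $\varsigma=-1$, it tends to infinity as $\max\tilde Q\uparrow1$. Fix $t_1$ so that $\varsigma(\lambda_e-\omega)<0$ w.h.p. at that end.

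By the intermediate value theorem, there are points $Q_n$ on the path at which $\sqrt{\lambda_e}$ has mean $\sqrt{\omega+\varsigma\epsilon/2}$. Pass to a subsequence with $Q_n\to Q$. The densities of $\mathbb P_{Q_n}$ have $L^p$ norm $e^{O(n)}$ for some $p>1$. So for large $R$, Hölder's inequality and concentration show that
$$\mathcal A_n=\Omega_n\cap\{\epsilon/4\le\varsigma(\lambda_e-\omega)\le\epsilon\}$$
has $\mathbb P_{Q_n}$-probability tending to one.

We now bound the density on $\mathcal A_n$. Since
$$\min_U\|P'-UP\|_F\le\|(P'^*P')^{1/2}-(P^*P)^{1/2}\|_F,$$
the functions $n^{-1}\log\Lambda_Q$ are equicontinuous in $Q$ on $\Omega_n$. If $Q=0$, the density is therefore $e^{o(n)}$. Otherwise, choose $\omega'$ with $Q=Q_{\omega'}$ if $Q$ lies on the first segment, and $\omega'=\omega$ if it lies on the second. On $\mathcal A_n$ we have $\varsigma(T^*T-\omega')\succeq(\epsilon/4)I$, so
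$$\frac{\Lambda_{Q_n}}{\mathbb E\Lambda_{Q_n}}=e^{o(n)}\frac{\mathcal Z_{\omega'}(Q)}{\mathbb E\mathcal Z_{\omega'}(Q)}\le e^{o(n)}\frac{|\det(T^*T-\omega')|^{-1}}{\mathbb E\mathcal Z_{\omega'}(Q)}=e^{\frac nk[F_{\omega'}(Q)-F_{\omega'}(Q_{\omega'})]+o(n)}.$$
The bracket is zero on the first segment and at most $\mathcal I_k^\gamma(\ell)+\epsilon'$ on the second. Hence $\mathbb P(\mathcal A_n)\ge\exp(-\frac nk(\mathcal I_k^\gamma(\ell)+\epsilon')-o(n))$. Letting $\epsilon'\to0$ completes the proof. ∎

## Appendix D: Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Let $\chi$ be the convolution of two boxes of length $\lfloor n/2\rfloor$, normalized in $\ell_2$. It is supported in $[0,n)$, and $|\hat\chi(\xi)|\le Cn^{-3/2}\operatorname{dist}(\xi,\mathbb Z)^{-2}$. For a unit polynomial $P=\sum_{p<k_1}P_pz^p$, put
$$f_j^a=\chi(j)\,P\big(e^{2\pi\mathrm i(a+j)/n_1}\big),\qquad0\le j<n_2 .$$
In root mean square over $a$, the sequence $f^a$ has norm $1$, and $(g_j^{a*}f_j^a)_j$ has norm $\|T_{n_1,k_1}[g]P\|$. The $l$-th unitary Fourier coefficient of $f^a$ has mean square
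$$n_2^{-1}\sum_p\|P_p\|^2\,|\hat\chi(l/n_2-p/n_1)|^2 .$$
Thus, for $t\ge1$, the frequencies at distance at least $t/n$ from $[0,k_1/n_1]$ carry mean energy $O(t^{-3})$.

The frequencies within distance $\Delta/(3n)$ of that interval fit into a block $B_0$ of $k_2$ consecutive frequencies. Split the others into blocks $B_1,B_2,\dots$ of at most $k_2$ consecutive frequencies, with $B_r$ at distance $\gtrsim r\Delta/n$. Let $f^{a,r}$ be the component of $f^a$ in $B_r$. The root mean square norms of the components with $r\ge1$ sum to $O(\Delta^{-3/2})$.

Each $f^{a,r}$ is a modulated polynomial of degree less than $k_2$. Therefore
$$\sigma_{\min}(T^a)\|f^{a,r}\|\le\|(g_j^{a*}f_j^{a,r})_j\|\le M\|f^{a,r}\| .$$
The triangle inequality finishes the proof. ∎

*Proof of Lemma 4.* Fix a large $k$, and let $n_\pm=\lfloor(1\pm k^{-1/2})km/K\rfloor$. Then $sk/n_\pm\to\gamma_\pm=\gamma/(1\pm k^{-1/2})$. Note that $\log m=(\tau+o(1))m/K$.

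First let $\ell>0$ lie outside $[\ell_-,\ell_+]$. Compare it, by Lemma 7(1), with a point strictly between $\ell$ and that interval. This gives $(1-k^{-1/2})\mathcal I_k^{\gamma_-}(\ell)>\tau$ for large $k$. By Lemma 2 and a union bound, w.h.p. none of the $m$ matrices $T_{n_-,k}[(g_{a+j})_{0\le j<n_-}]$ has a squared singular value beyond $\psi_{\gamma_-}(\ell)$.

Apply Lemma 3 with $(n_1,k_1)=(m,K)$, $(n_2,k_2)=(n_-,k)$, $n=n_-$ and $\Delta=\sqrt k$. Letting $k\to\infty$ confines the spectrum of $T^*T$ to $[\psi_\gamma(\ell_-)-o(1),\psi_\gamma(\ell_+)+o(1)]$. In particular, $\|T\|\le C_0$ w.h.p. for some constant $C_0$.

If $\ell_\pm=1\pm\sqrt\gamma$, then (9) and the concentration of singular values show that the edge is attained. Otherwise $\tau>0$, and we take $\ell$ strictly between $1\pm\sqrt\gamma$ and $\ell_\pm$. By Lemma 7(1), $(1+k^{-1/2})\mathcal I_k^{\gamma_+}(\ell)<\tau$ for arbitrarily large $k$.

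Fix $\epsilon>0$ and put $n=n_+$. Call a word $(g_0,\dots,g_{n-1})$ *good* if every extension to $\mathbb Z_m$ with $\|T\|\le C_0$ has an extreme eigenvalue $\lambda_e$ of $T^*T$ with $\varsigma(\lambda_e-\psi_\gamma(\ell))\le2\epsilon$.

Suppose that $T_{n,k}[g]$ satisfies the second event of Lemma 2. For large $k$, some cyclic shift of $g$ is then good. Indeed, a violating extension of each shift would contradict Lemma 3 with $(n_1,k_1)=(n,k)$, $(n_2,k_2)=(m,K)$ and $\Delta=\sqrt k-1$.

So a random word is good with probability at least $K^{-1+\delta}/n$ for some $\delta>0$. There are of order $K/k$ independent disjoint words, and $n=K^{o(1)}$. Hence one of them is good w.h.p. The singular values of $T$ are invariant under cyclic shifts of $g$, and the claim follows. ∎

## Appendix E: Proof of Lemma 5

Let $R=\max_j\|g_j\|$. Since $s\le K^{o(1)}$, each fixed moment of $R$ is $K^{o(1)}$. We have
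$$(T^*TP)(z_l)=\sum_j(b_l^*b_j)\,g_jg_j^*P(z_j),\qquad\sum_j|b_l^*b_j|\le C\log m .$$
Hence every column $u$ of $H$ satisfies
$$\max_j\|((T^*T)^pu)(z_j)\|\le\mu\,(CR^2\log m)^p. \tag{13}$$

Fix $p$ and two columns $u,u'$ of $H$. By (13), the gradient of $u^*(T^*T)^pu'$ with respect to each $g_j$ has root mean square at most $K^{o(1)}/m$. The Gaussian Poincaré inequality bounds its variance by $K^{o(1)}/m$. The same bound holds for $\frac1m\operatorname{tr}W_i(TT^*)^p$, whose full gradient has norm at most $2p\mu^2R^{2p-1}/\sqrt m$.

Since $s\le K^{o(1)}$, the quantities in parts 1 and 2 are within $o(1)$ of deterministic ones when $f$ is a polynomial. Because $\|T\|\le C_0$ w.h.p., polynomial approximation extends this to continuous $f$, which we may take compactly supported. Formula (9) identifies the limits.

For part 3, approximate $f$ by a polynomial again. By (13), the entries of $f(TT^*)TH$ are then at most $K^{o(1)}/\sqrt m$ w.h.p. The exceptional rows in (F) contribute at most $K^{o(1)-\delta/2}$, and the other rows contribute $O(\epsilon)$. ∎

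## Appendix F: Proof of Lemma 6

**1) Reduction to the free model.** Condition on $T$, and apply Lemma 8(2) to $\begin{pmatrix}I&X\\X^*&0\end{pmatrix}$, for which $v^2=O(\mu^2/m)$ and $\sigma=O(1)$. A number $t\ne1$ is in its spectrum exactly when $t(t-1)$ is in the spectrum of $X^*X$. The same holds in the free model. So it suffices to prove all three claims for the spectrum of $X_{\rm free}^*X_{\rm free}$.

**2) A trace estimate.** Let $\ell$ be regular and $\omega=\psi_\gamma(\ell)$. By (5) and Lemma 4, the matrices $N=(\lambda E-TT^*)^{-1}$ and $N_0=(\omega-TT^*)^{-1}$ are bounded w.h.p. Since $\omega$ stays away from the spectrum, Lemma 5 applies to $N_0$. By (7),
$$N-N_0=-\lambda G\,N(D-\gamma I)N_0 .$$
Lemma 5 and (6) now give $H^*T^*NTH=(\ell-1)^{-1}I+o(1)$.

We claim that (5) also holds with $T'$ in place of $T$, after decreasing $\delta$. For $\ell<1$, this follows from $I+HH^*\succeq I$. For $\ell>2$, it follows from $(\ell-1)^{-1}<1$, which makes $\lambda E-Y=N^{-1}-THH^*T^*$ uniformly positive definite.

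Thus $(\lambda E-Y)^{-1}$ is bounded and differs from $N$ by a matrix of rank at most $s$. Using (F), Lemma 5(2), (6) and (7), we obtain, uniformly in $i$,
$$\frac1m\operatorname{tr}W_i(E-Y/\lambda)^{-1}=\frac\lambda m\operatorname{tr}W_iN_0+o(1)=\frac\lambda\ell+o(1)=\lambda+\frac1G+o(1). \tag{14}$$

**3) Proof of part 1.** Write $Z=\sum_\alpha\xi_\alpha Z_\alpha$ with standard complex Gaussians $\xi_\alpha$. On the full Fock space, $Z_{\rm free}=L+L'^*$, where
$$L=\sum_\alpha Z_\alpha\otimes l_\alpha,\qquad L'=\sum_\alpha Z_\alpha^*\otimes l'_\alpha,$$
and the creation operators $l_\alpha,l'_\alpha$ are isometries with orthogonal ranges. Suppressing identity factors, we have $L^*ML=\mathbb EZ^*MZ$ and $L'^*L'=D$.

For $w=(u,v)$, put $r=T'u+Lv$. Then
$$\|X_{\rm free}w\|^2=\max_y\big\{2\operatorname{Re}\langle y,r\rangle+2\operatorname{Re}\langle L'y,v\rangle-\|y\|^2\big\}.$$
We have $2|\langle L'y,v\rangle|\le|G|\langle y,Dy\rangle+\|v\|^2/|G|$, and $G$ has sign $\varsigma$. Therefore
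$$\varsigma\|X_{\rm free}w\|^2\ge\varsigma\big(\langle r,E^{-1}r\rangle-\|v\|^2/G\big).$$
By (5) for $T'$, we may minimize over $u$. The Woodbury identity, (4) and (14) give
$$\varsigma\big(\langle r,E^{-1}r\rangle-\lambda\|u\|^2\big)\ge\varsigma\langle Lv,(E-Y/\lambda)^{-1}Lv\rangle=\varsigma\big(\lambda+1/G+o(1)\big)\|v\|^2 .$$
The last two displays prove part 1.

**4) Proof of parts 2 and 3.** For large real $z$, let $\mathcal R=\mathbb E_{\rm free}(I-X_{\rm free}X_{\rm free}^*/z)^{-1}$. By Lemma 8(3) and (4), the block of $\mathbb E_{\rm free}(X_{\rm free}^*X_{\rm free}-z)^{-1}$ belonging to the $i$-th message is a scalar $G_i$, and
$$\mathcal R=\Big(I+\frac{K-1}m\sum_iG_iW_i-\frac Yz\Big)^{-1},\qquad G_i=\Big(-z+\frac1m\operatorname{tr}W_i\mathcal R\Big)^{-1}.$$
On the set $\max_i|G_i|\le2/z$, these equations define a contraction in the maximum norm, since $\|D\|$ and $\|Y\|$ are bounded. All large values of $\ell$ are regular. So by (14), the constant vector $G_c(z)$ is a fixed point up to $o(1)$. Consequently,
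$$G_i\to G_c(z),\qquad\big\|\mathcal R-(I+G_c(z)D-Y/z)^{-1}\big\|\to0 .$$

For measures with uniformly bounded support, convergence of Stieltjes transforms on a half-line implies weak convergence. The first limit thus shows that a spectral measure of $X_{\rm free}^*X_{\rm free}$ tends to $\nu_c$. This proves part 2.

For $y$ as in part 3, the second limit shows that the spectral measure of $X_{\rm free}X_{\rm free}^*$ at $y$ tends to a measure $\pi$ with
$$\int\frac{d\pi(t)}{z-t}=\frac1{z(1+\gamma G_c(z))-\psi_\gamma(\ell)} .$$
This identity extends analytically to the upper half-plane. By (7), its right side has a pole at $\psi_c(\ell)>0$, which therefore belongs to $\operatorname{supp}\pi$. The nonzero spectra of $X_{\rm free}X_{\rm free}^*$ and $X_{\rm free}^*X_{\rm free}$ coincide, and part 3 follows. ∎

## References

[1] J. Dong and Y. Shi, "Nonconvex demixing from bilinear measurements," arXiv:1809.06796.

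[2] A. Ahmed, B. Recht, and J. Romberg, "Blind deconvolution using convex programming," arXiv:1211.5608.

[3] S. Ling and T. Strohmer, "Blind deconvolution meets blind demixing: Algorithms and performance bounds," arXiv:1512.07730.

[4] P. Jung, F. Krahmer, and D. Stöger, "Blind demixing and deconvolution at near-optimal rate," arXiv:1704.04178.

[5] S. Ling and T. Strohmer, "Regularized gradient descent: A nonconvex recipe for fast joint blind deconvolution and demixing," arXiv:1703.08642.

[6] C. Ma, K. Wang, Y. Chi, and Y. Chen, "Implicit regularization in nonconvex statistical estimation," arXiv:1711.10467.

[7] Y. Chen, J. Fan, B. Wang, and Y. Yan, "Convex and nonconvex optimization are both minimax-optimal for noisy blind deconvolution under random designs," arXiv:2008.01724.

[8] S. Pinilla and K. Egiazarian, "Blind deconvolution via invex optimization," arXiv:2612.49735.

[9] P. Loubaton, "On the almost sure location of the singular values of certain Gaussian block-Hankel large random matrices," arXiv:1405.2006.

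[10] A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, "Matrix concentration inequalities and free probability," *Invent. Math.*, vol. 234, 2023.

[11] A. S. Bandeira, G. Cipolloni, D. Schröder, and R. van Handel, "Matrix concentration inequalities and free probability II. Two-sided bounds and applications," arXiv:2406.11453.

[12] A. Onatski and V. Kargin, "The smallest singular value of large random rectangular Toeplitz and circulant matrices," arXiv:2412.17091.

[13] A. Onatski, "Precise asymptotics for the norm of large random rectangular Toeplitz matrices," arXiv:2509.04349.

[14] A. Sen and B. Virág, "The top eigenvalue of the random Toeplitz matrix and the sine kernel," *Ann. Probab.*, vol. 41, 2013.

[15] A. Guionnet and J. Husson, "Large deviations for the largest eigenvalue of Rademacher matrices," *Ann. Probab.*, vol. 48, 2020.

[16] R. Ducatez, A. Guionnet, and J. Husson, "Large deviation principle for the largest eigenvalue of random matrices with a variance profile," arXiv:2403.05413.

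[17] F. Lehner, "Computing norms of free operators with matrix coefficients," *Amer. J. Math.*, vol. 121, 1999.

[18] J. Baik, G. Ben Arous, and S. Péché, "Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices," *Ann. Probab.*, vol. 33, 2005.

[19] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, "Gradient descent only converges to minimizers," in *Proc. COLT*, 2016.
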